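# Weak identifiability and rates of convergence in exponentially modified mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponentially modified kernel is obtained by adding independent exponential noise to each coordinate of a Gaussian or Student vector. This paper asks what the added noise does to the estimation of a finite mixing measure. We show that it always destroys first-order identifiability. For Gaussian kernels we determine the sharp rate at every true mixing measure, in every dimension, for exact-fitted and over-fitted models, with no lower bound on the fitted weights. The rate is governed by components that share a mean and covariance, and by the Hamming distances between their vectors of decay rates. On the line, $m\ge2$ such components force the rate $n^{-1/(4m)}$, even if the order is known and the components are well separated. Their decay rates remain estimable at $n^{-1/2}$. For univariate Student kernels the corresponding rate is $n^{-1/4}$ for every $m\ge 2$. We also find a transition in the worst case over univariate $k$-component mixtures with Gaussian base. The minimax rate is $n^{-1/(8k+O(1))}$ when the decay rate takes one or two known values, and $n^{-1/(16k+O(1))}$ when it takes three or four.

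## 1 Introduction

Exponentially modified densities describe a symmetric signal followed by a random delay. They are the usual model for asymmetric peaks in chromatography (Grushka, 1972). Their mixtures also arise in lifetime spectroscopy, where several exponential decays are seen through a Gaussian instrument response (Kirkegaard and Eldrup, 1972).

Rates for mixing measures are commonly derived from inverse bounds, which bound a distance between densities from below by a power of a Wasserstein distance. Chen (1995) and Nguyen (2013) obtained such bounds under strong identifiability. Heinrich and Kahn (2018) separated pointwise rates from uniform ones. Ho and Nguyen (2015) treated parameters of several types and showed that the exponent for over-fitted Gaussian mixtures is set by a polynomial system; see also Ho and Nguyen (2019). Zhang and Zhang (2026) proved that this exponent is twice the number of fitted atoms available to one true atom. The minimax rate for $k$ Gaussians with unequal covariances is now known to be $n^{-1/(8k-4)}$ (Nguyen et al., 2026; see also arXiv:2612.49006).

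Exponential modification enters Ho and Nguyen (2015) as a source of regular examples. Their Theorem 3.4(c) lists the exponentially modified Student family as identifiable in the second order. Their Theorem 3.4(d) lists the Gaussian–Gamma family, which contains the exponentially modified Gaussians, as identifiable in the first order. Proposition 2.1 below shows that neither statement holds. This raises the question of how much the modification costs. To our knowledge, no rates have been established at the singular points of these models.

**Setting.** Let $X=Y+Z\in\mathbb R^d$. The vector $Y$ is Gaussian or Student with location $\theta$ and scale matrix $\Sigma$. The coordinates of $Z$ are exponential with decay rates $\lambda_1,\dots,\lambda_d$, independent of each other and of $Y$. The parameter $\eta=(\theta,\Sigma,\lambda)$ ranges over a compact set $\Xi\subset\mathbb R^d\times S_d^{++}\times(0,\infty)^d$.

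Write $f(x|\eta)$ for the density of $X$, and $p_G=\int f(\cdot|\eta)\,dG(\eta)$. The true measure $G_0=\sum_i p_i^0\delta_{\eta_i^0}$ has exactly $k_0$ atoms, all interior to $\Xi$. The fitted measure lies in $\mathcal O_k(\Xi)$, the set of probability measures with at most $k$ atoms, where $k\ge k_0$.

**Pointwise rates.** Borrowing a term that Ho and Nguyen use for skew-Gaussians, call two atoms of $G_0$ *cousins* if they have the same $(\theta,\Sigma)$. Let $m$ be the largest number of cousins whose decay rates agree outside a single coordinate, and put $M=m+k-k_0$. For the Gaussian base with $M\ge2$, the sharp inverse bound is $V\gtrsim W_1^{2M}$. Each additional cousin on such a line therefore costs as much as a superfluous fitted component, although it is a real component with a distinct parameter.

**Uniform rates.** With three decay rates, a difference of two finite mixtures can reproduce a *continuous* scale mixture of Gaussians. The remaining components can then act as a quadrature rule for it. For large $k$ this doubles the worst-case exponent. We determine that exponent up to an additive constant for at most four decay rates. For five or more, our upper and lower bounds differ in their leading terms.

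| Base | Situation | Exponent $r$ in $V\gtrsim W_1^r$ |
|---|---|---|
| Gaussian | $k=k_0$; any two cousins differ in at least three decay rates | $1$ |
| Gaussian | $k=k_0$; the closest cousins differ in exactly two | $2$ |
| Gaussian | $M=m+k-k_0\ge2$ | $2M$ |
| Student, $d=1$ | $k=k_0$ | $1$ without cousins, $2$ with |
| Gaussian, $d=1$ | uniform; one or two known decay rates | between $4k-2$ and $4k$ |
| Gaussian, $d=1$ | uniform; three or four known decay rates | between $8k-46$ and $8k$ |

*Table 1. Summary of results. Exponent $r$ corresponds to the rate $n^{-1/(2r)}$. The value $4k-2$ is inherited from ordinary Gaussian mixtures.*

**Key proof ideas.** The moment generating function is meromorphic, with poles at the decay rates. We transfer information from the imaginary axis to the poles with only a constant loss, and then take residues. Residues in all $d$ variables recover the decay rates. Residues in $d-1$ variables leave a perturbation of the Ho–Nguyen system, with one unknown point for each fitted atom along a line of cousins. Residues in $d-2$ variables control the off-diagonal covariances.

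The weights in this system are dictated by $G_0$, so we solve it by a degree argument. To handle the perturbation and arbitrarily small weights together, we prove a relative form of the theorem of Zhang and Zhang.

**Practical implications.** Cousins form a null set in the parameter space, but they are the normal configuration when several decays are recorded by one instrument. Giving each component its own location and width then has a high price. With three decays, the mixing proportions can be resolved only to order $n^{-1/12}$, while the lifetimes are resolved to order $n^{-1/2}$.

**Paper organization.** Section 2 gives the basic identity and the polynomial system. Section 3 states the inverse bounds, and Section 4 derives estimation rates. Section 5 proves the two theorems for the Gaussian base. The remaining proofs are in the Appendix.

**Notation.** $V$ and $h$ are the total variation and Hellinger distances. $W_s$ is the Wasserstein distance for the Euclidean metric on $\Xi$. With $\widehat p_G$ the characteristic function, put
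$$D(G,G')=\|\widehat p_G-\widehat p_{G'}\|_{L^2(\|\xi\|\le1)},\qquad\text{so that}\qquad D\lesssim V\lesssim h .$$
For $z=(a,b)\in\mathbb R^2$, let $|z|=|a|+|b|^{1/2}$ and $e_z(t)=e^{at+bt^2}$. The Taylor coefficients of a function $F$ at the origin are written $F_\beta$.

## 2 Preliminaries

**Proposition 2.1.** *For the Gaussian or Student base, in any dimension, the exponentially modified family is not identifiable in the first order. Hence it is not identifiable in the second order either.*

*Proof.* The operator $1-\lambda_l^{-1}\partial/\partial\theta_l$ multiplies the characteristic function by $1-i\xi_l/\lambda_l$, which removes the $l$th exponential factor. So if $\eta$ and $\eta'$ differ only in their $l$th decay rates, then
$$f(x|\eta)-\frac1{\lambda_l}\frac{\partial f}{\partial\theta_l}(x|\eta)=f(x|\eta')-\frac1{\lambda_l'}\frac{\partial f}{\partial\theta_l}(x|\eta').\tag{1}$$
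This is a nontrivial linear relation among the kernels and their first derivatives. ∎

The argument applies to any smooth location family. Le et al. (2026) use identities that link different parameter values to study non-identifiability of infinite mixtures.

For the Gaussian base, the moment generating function of $G=\sum_jp_j\delta_{\eta_j}$ extends meromorphically to $\mathbb C^d$:
$$\mathcal M_G(t)=\sum_jp_j\exp\Big(\theta_j^Tt+\tfrac12t^T\Sigma_jt\Big)\prod_{l=1}^d\frac{\lambda_{jl}}{\lambda_{jl}-t_l}.$$

Define the heat polynomials by
$$e_z(t)=\sum_{\alpha\ge0}H_\alpha(z)t^\alpha,\qquad H_\alpha(a,b)=\sum_{n_1+2n_2=\alpha}\frac{a^{n_1}b^{n_2}}{n_1!\,n_2!}.$$
They satisfy $H_\alpha(\epsilon a,\epsilon^2b)=\epsilon^\alpha H_\alpha(a,b)$ and $\partial_aH_\alpha=H_{\alpha-1}$. Cauchy's estimate gives $|H_\alpha(z)|\le e|z|^\alpha$. The polynomial $H_\alpha(\cdot,-1)$ is a rescaled Hermite polynomial and has $\alpha$ simple real zeros. The zeros of $H_\alpha(\cdot,1)$ are these multiplied by $i$.

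For $c\in(0,\infty)^M$, define $\Phi_c:\mathbb R^{2M}\to\mathbb R^{2M}$ by
$$\Phi_c(z_1,\dots,z_M)=\Big(\sum_{j=1}^Mc_jH_\alpha(z_j)\Big)_{\alpha=1}^{2M}.$$
The equation $\Phi_c=0$ is the Ho–Nguyen system of order $2M$. We use the following known result.

**Theorem 2.1** (Zhang and Zhang, 2026). *For positive weights $c$, the only real solution of $\Phi_c(z)=0$ is $z=0$.*

The conclusion is usually stated as $a_j=0$ for all $j$. The equation of order four, or of order two when $M=1$, then gives $b_j=0$.

## 3 Theory for exponentially modified classes

### 3.1 Mixtures with a Gaussian base

A *line in direction $l$* is a maximal set of cousins whose decay rates agree outside coordinate $l$. A *plane in directions $l\neq l'$* is defined in the same way with two exceptional coordinates. Either may consist of a single atom. Thus $m$ is the largest size of a line. With $M=m+k-k_0$, set
$$r_0=\begin{cases}2M&\text{if }M\ge2,\\ 2&\text{if $M=1$ and some plane contains at least two atoms},\\ 1&\text{otherwise.}\end{cases}$$

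**Theorem 3.1 (Exact-fitted and over-fitted Gaussian base).** *The following hold with constants depending on $G_0$, $k$ and $\Xi$.*

*(a) For all $G\in\mathcal O_k(\Xi)$,*
$$V(p_G,p_{G_0})\gtrsim D(G,G_0)\gtrsim W_1^{r_0}(G,G_0).$$

*(b) For every small $\epsilon>0$ there is $G_\epsilon\in\mathcal O_k(\Xi)$ with $W_1(G_\epsilon,G_0)\asymp\epsilon$ and $h(p_{G_\epsilon},p_{G_0})\lesssim\epsilon^{r_0}$.*

*(c) Let $k=k_0$ and $m\ge2$. If $D=D(G,G_0)$ is small, the atoms of $G$ can be labelled so that*
$$\max_i\|\lambda_i-\lambda_i^0\|\lesssim D,\qquad \max_i\|\Sigma_i-\Sigma_i^0\|\lesssim D^{1/m},$$
$$\max_i\|\theta_i-\theta_i^0\|\lesssim D^{1/(2m)},\qquad\max_i|p_i-p_i^0|\lesssim D^{1/(2m)}.$$
*For $G_\epsilon$, the last three maxima have exact orders $\epsilon^2$, $\epsilon$ and $\epsilon$.*

**Remarks.**

(i) When $d=1$, $m$ is the largest number of components with a common Gaussian part. The exponent does not depend on their weights or on how far apart their decay rates are.

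(ii) When $d=2$, any pair of cousins makes the exact-fitted model singular. When $d\ge3$, cousins with generic decay rates do no harm.

(iii) In part (c), mass of order $\epsilon$ moves between separated atoms. So $W_s^s(G_\epsilon,G_0)\asymp\epsilon$, and the bound $V\gtrsim W_s^s$ fails for every $s\ge1$. The rate is nevertheless polynomial. Failure of all these bounds therefore does not imply a logarithmic rate, as is inferred for other families in Section 5.1 of Ho and Nguyen (2015).

The proof needs two facts about the polynomial system. Gaussian moment equations with prescribed weights were studied by Manole and Ho (2020) for two components, and over $\mathbb C$ by Lindberg et al. (2021). We need real solutions that survive perturbation.

**Proposition 3.1.** *For all positive weights, $\Phi_c$ is proper and has nonzero Brouwer degree. In particular, it is onto.*

The second fact is an inequality in the spirit of the power sum estimates of Turán (1984).

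**Proposition 3.2.** *For each $M$ there is $\kappa_M>0$ with the following property. Given at most $M$ points $z_j\in\mathbb R^2$ and weights $c_j>0$, some $\alpha\in\{1,\dots,2M\}$ satisfies*
$$\Big|\sum_jc_jH_\alpha(z_j)\Big|\ge\kappa_M\sum_jc_j|z_j|^\alpha .$$

### 3.2 Mixtures with a Student base

Identity (1) alone does not make the exponent grow with the number of cousins.

**Theorem 3.2 (Exact-fitted Student base).** *Let $d=1$, and let $Y$ be Student with any fixed number $\nu>0$ of degrees of freedom. Let $G\in\mathcal O_{k_0}(\Xi)$ with $W_1(G,G_0)$ small. If $G_0$ has no cousins, then $V(p_G,p_{G_0})\gtrsim W_1(G,G_0)$. Otherwise $V(p_G,p_{G_0})\gtrsim W_1^2(G,G_0)$, and the exponent $2$ cannot be lowered.*

### 3.3 Uniform bounds

Now both mixing measures vary. Take the Gaussian base with $d=1$ and $\Xi=\Xi'\times\Lambda$. Here $\Xi'\subset\mathbb R\times(0,\infty)$ is compact with nonempty interior, and $\Lambda$ is a set of $L$ decay rates.

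**Theorem 3.3 (Effect of a third decay rate).**

*(a) For all $G,G'\in\mathcal O_k(\Xi)$,*
$$V(p_G,p_{G'})\gtrsim D(G,G')\gtrsim W_1(G,G')^{4k\lceil L/2\rceil}.$$

*(b) If $L\ge3$ and $k\ge7$, then for every small $\epsilon>0$ there are $G,G'\in\mathcal O_k(\Xi)$ with $W_1(G,G')\gtrsim\epsilon$ and $h(p_G,p_{G'})\lesssim\epsilon^{8k-46}$.*

Part (b) also applies when the decay rate ranges over an interval. The constant $46$ has not been optimized.

## 4 Minimax bounds and MLE rates

Consider the Gaussian base and an i.i.d. sample of size $n$. Let $\widehat G_n$ be the MLE over $\mathcal O_k(\Xi)$. Let $\widetilde G_n$ minimize, over the same set, the $L^2(\|\xi\|\le1)$ distance between $\widehat p_G$ and the empirical characteristic function. For a class $\mathcal C$ of mixing measures, write
$$R_n(\mathcal C)=\inf_{T_n}\sup_{G\in\mathcal C}\mathbb E_GW_1(T_n,G),$$
where the infimum is over all estimators.

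**Corollary 4.1.**

*(a) Under $G_0$, $W_1(\widehat G_n,G_0)=O_P\big((\log n/n)^{1/(2r_0)}\big)$.*

*(b) Let $\mathcal C_n=\{G\in\mathcal O_k(\Xi):h(p_G,p_{G_0})\le n^{-1/2}\}$. Then $R_n(\mathcal C_n)\asymp n^{-1/(2r_0)}$. The estimator $\widetilde G_n$, which does not use $G_0$, attains this rate.*

*(c) In the setting of Theorem 3.3, $R_n(\mathcal O_k(\Xi))\lesssim n^{-1/(8k)}$ if $L\le2$. If $L\in\{3,4\}$ and $k\ge7$, then*
$$n^{-1/(16k-92)}\lesssim R_n(\mathcal O_k(\Xi))\lesssim n^{-1/(16k)}.$$

*Proof.* The densities are Lipschitz in their weights and atoms, with an integrable Lipschitz envelope. Their Hellinger bracketing entropy at level $\epsilon$ is therefore $O(\log(1/\epsilon))$. This entropy bound gives $h(p_{\widehat G_n},p_{G_0})=O_P((\log n/n)^{1/2})$ (van de Geer, 2000, Chapter 7). Part (a) now follows from Theorem 3.1(a).

The empirical characteristic function is unbiased, with variance at most $1/n$ at each point. Hence $\mathbb E_GD(\widetilde G_n,G)\lesssim n^{-1/2}$ uniformly in $G$. The upper bounds follow from the inverse bounds and Jensen's inequality, using the triangle inequality through $G_0$ in (b).

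For the lower bounds, apply Le Cam's two-point method (Yu, 1997) to the pairs in Theorems 3.1(b) and 3.3(b). Take $\epsilon$ to be a small multiple of $n^{-1/(2r)}$, with $r=r_0$ and $r=8k-46$ respectively. ∎

Adding exponential noise with a fixed decay rate cannot make estimation easier. So the Gaussian lower bound $n^{-1/(8k-4)}$ holds for every $L$, and it complements (c) when $L\le2$.

## 5 Proofs of the main theorems

### 5.1 Two analytic lemmas

The first lemma is an instance of the Bautin ideal method (Françoise and Yomdin, 1997). It uses Cartan's division theorem with bounds (Gunning and Rossi, 1965, Chapter II.D), in the following form. Let $g_1,\dots,g_q$ be holomorphic on a neighbourhood $U$ of a point $\omega_0$. There are a neighbourhood $U'$ of $\omega_0$ and a constant $C$ such that every bounded holomorphic $g$ on $U$ whose germ at $\omega_0$ lies in the ideal $(g_1,\dots,g_q)$ satisfies $|g|\le C\,(\sup_U|g|)\max_i|g_i|$ on $U'$.

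**Lemma 5.1.** *Consider functions $F(t)=\sum_jP_j(t)\exp(a_j^Tt+t^TB_jt)$ on $\mathbb C^d$, with a fixed number of terms and polynomials $P_j$ of bounded degree. There are $N$ and $C$ such that, whenever $\|a_j\|\le\epsilon$, $\|B_j\|\le\epsilon^2$ and $0<\epsilon\le1$,*
$$|F_\beta|\le C\epsilon^{|\beta|-N}\max_{|\gamma|\le N}|F_\gamma|\qquad(|\beta|>N).$$

*Proof.* Replacing $F(t)$ by $F(t/\epsilon)$ reduces the claim to $\epsilon=1$. By linearity we may assume that the coefficients of the $P_j$ are bounded by one. The vector $\omega$ of all parameters then lies in a compact set.

Each $F_\beta$ is a polynomial in $\omega$. By the Hilbert basis theorem there is an $N$ such that those with $|\beta|\le N$ generate an ideal containing all the others. By Cauchy's estimate, the $F_\beta$ are bounded uniformly in $\beta$ on a bounded complex neighbourhood of the compact set. Apply the division theorem at each point and take a finite cover. ∎

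**Lemma 5.2.** *There are $\delta_0,C>0$, depending only on $\Xi$, with the following property. Suppose that $G'$ has mass $w>0$ at $(\theta,\Sigma,\lambda)$, and that for some $T\subset\{1,\dots,d\}$,*
$$\mathcal M_G(t)-\mathcal M_{G'}(t)=K(t)\,e^{\theta^Tt+t^T\Sigma t/2}\prod_{l\notin T}\frac{\lambda_l}{\lambda_l-t_l},$$
*where $K$ is entire and $|K(t)|\le\tau e^{\delta_0\|t\|^2}$. Then $h^2(p_G,p_{G'})\le C\tau^2/w$.*

*Proof.* Let $\theta'=\theta+\frac12\mathbf 1_T$, and let $\phi$ be the $N(\theta',\Sigma)$ density. Let $\pi$ be the law of the exponential noise in the coordinates outside $T$. Restrict the other noise coordinates to $[0,1]$ and apply Jensen's inequality to the quadratic Gaussian log-density. This gives $p_{G'}\gtrsim w\,\phi*\pi$.

Expand $\widetilde K(t)=K(t)e^{-\mathbf 1_T^Tt/2}$ as $\sum_\beta\kappa_\beta(\Sigma^{1/2}t)^\beta$. With $He_\beta$ the Hermite polynomials, put $\psi(x)=\sum_\beta\kappa_\beta He_\beta(\Sigma^{-1/2}(x-\theta'))$. For small $\delta_0$,
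$$\int\psi^2\phi=\sum_\beta\beta!\,|\kappa_\beta|^2\asymp\int_{\mathbb C^d}|\widetilde K(\Sigma^{-1/2}v)|^2e^{-\|v\|^2}dv\lesssim\tau^2 .$$
Comparing transforms shows that $p_G-p_{G'}=(\psi\phi)*\pi$. By Cauchy–Schwarz, the square of this function is at most $((\psi^2\phi)*\pi)(\phi*\pi)$. Hence $h^2\le\int(p_G-p_{G'})^2/p_{G'}\lesssim\tau^2/w$. ∎

### 5.2 Pointwise bounds

**PROOF OF THEOREM 3.1.** Steps 1–5 prove the inequalities in (a) and (c). Since $W_1$ is bounded, it suffices to prove them along a subsequence of any sequence $G=\sum_jp_j\delta_{\eta_j}$ with $D=D(G,G_0)\to0$. We suppress the sequence index. We may assume that the number of atoms is constant and that $\eta_j\to\bar\eta_j$ for each $j$.

**Step 1: separating the Gaussian parts.** Let $g$ run over the distinct pairs $(\theta,\Sigma)$ that occur among the $\bar\eta_j$ and the $\eta_i^0$. Put $Q_g(t)=\theta^Tt+\frac12t^T\Sigma t$. If $\bar\eta_j$ has Gaussian part $g$, write $j\in g$ and set $q_j(t)=\theta_j^Tt+\frac12t^T\Sigma_jt-Q_g(t)$. Then $\mathcal M_G-\mathcal M_{G_0}=\sum_ge^{Q_g}\Delta_g$, where
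$$\Delta_g(t)=\sum_{j\in g}p_je^{q_j(t)}\prod_l\frac{\lambda_{jl}}{\lambda_{jl}-t_l}-\sum_{i:\,(\theta_i^0,\Sigma_i^0)=g}p_i^0\prod_l\frac{\lambda^0_{il}}{\lambda^0_{il}-t_l}.$$

Let $\Pi$ be the product of all the factors $\lambda_{jl}-t_l$ and $\lambda^0_{il}-t_l$. Lemma 5.1 applies to each $\Pi\Delta_g$, with $\epsilon\to0$. Let $A$ be the largest modulus of their Taylor coefficients of order at most $N$. If $A=0$, every $\Delta_g$ vanishes. Otherwise, along a subsequence, the functions $\Pi\Delta_g/A$ converge locally uniformly to polynomials $P_g$, not all zero.

The entire function $\sum_gP_ge^{Q_g}$ is nonzero, as one sees by comparing growth along a generic real ray. It therefore has positive $L^2$ norm on the unit ball of $i\mathbb R^d$. Since $\Pi$ is bounded there, $A\lesssim D$. We conclude that
$$\Delta_g=O(D)\tag{2}$$
uniformly on compact sets that avoid the limiting polar hyperplanes.

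**Step 2: residues at points.** Put $c_j=p_je^{q_j(\lambda_j)}\prod_l\lambda_{jl}$, so that $c_j\asymp p_j$. Let $\bar\eta=(g,\bar\lambda)$ be a true atom or one of the $\bar\eta_j$, and put $\bar c=G_0(\{\bar\eta\})\prod_l\bar\lambda_l$. Multiply (2) by a fixed polynomial $\varphi$ and integrate over a small torus around $\bar\lambda$. This gives
$$\sum_{j:\,\bar\eta_j=\bar\eta}c_j\varphi(\lambda_j)-\bar c\,\varphi(\bar\lambda)=O(D).$$
Take $\varphi=1$, $t_l-\bar\lambda_l$ and $(t_l-\bar\lambda_l)^2$. With sums over the same indices,
$$\sum c_j-\bar c=O(D),\qquad\sum c_j(\lambda_j-\bar\lambda)=O(D),\qquad\sum c_j\|\lambda_j-\bar\lambda\|^2=O(D).\tag{3}$$

Atoms whose limits lie outside the support of $G_0$ thus have mass $O(D)$. We delete them, and (2) remains valid. By (3), every true atom attracts at least one fitted atom. So each line attracts at most $M$ fitted atoms.

Write $q_j(\lambda_j+u)=q_j(\lambda_j)+a_j^Tu+u^TB_ju$. Here
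$$B_j=\tfrac12(\Sigma_j-\bar\Sigma_j),\qquad a_j=\theta_j-\bar\theta_j+2B_j\lambda_j,\tag{4}$$
and both tend to zero. Put $z_{jl}=(a_{jl},B_{j,ll})$.

**Step 3: residues along lines.** Fix a line in direction $l$, and let $J$ index the fitted atoms that it attracts. Integrate (2) in the other $d-1$ variables, around the decay rates common to the line. Let $s=t_l$ range over a fixed circle $|s|=R$ that encloses all decay rates. We obtain
$$\sum_{j\in J}c_j\sum_{\alpha\ge0}H_\alpha(z_{jl})(s-\lambda_{jl})^{\alpha-1}-\sum_i\frac{\bar c_i}{s-\lambda^0_{il}}=O(D),$$
where $i$ runs over the line. On this circle the simple fractions contain only negative powers of $s$. For each fixed $\alpha\ge1$, the Laurent coefficient of $s^{\alpha-1}$ therefore gives
$$\sum_{j\in J}c_jH_\alpha(z_{jl})=O\Big(D+\sum_{j\in J}c_j|z_{jl}|^{\alpha+1}\Big).\tag{5}$$

Choose $\alpha\le2M$ by Proposition 3.2. Since $z_{jl}\to0$, the last term of (5) can be absorbed, and $\sum_Jc_j|z_{jl}|^\alpha\lesssim D$. Every atom belongs to a line in each direction. Consequently
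$$\sum_jp_j|z_{jl}|^{2M}\lesssim D\qquad(l=1,\dots,d).\tag{6}$$
If $M=1$, the weights are bounded below, and (5) with $\alpha=1$ improves this to
$$|a_{jl}|+|B_{j,ll}|\lesssim D.\tag{7}$$

**Step 4: residues along planes.** Fix a plane in directions $l,l'$, and let $J$ index the fitted atoms that it attracts. Put $\beta_j=2B_{j,ll'}$ and $\rho_j=|z_{jl}|+|z_{jl'}|+|\beta_j|^{1/2}$. Integrate (2) in the other $d-2$ variables. Up to a common sign, atom $j$ contributes
$$c_j\,\frac{e_{z_{jl}}(u)\,e_{z_{jl'}}(v)\,e^{\beta_juv}}{uv},\qquad u=t_l-\lambda_{jl},\quad v=t_{l'}-\lambda_{jl'} .$$

Extract the Laurent coefficient of $t_lt_{l'}$ on $|t_l|=|t_{l'}|=R$. Only monomials of the numerator that are divisible by $u^2v^2$ contribute, and the true atoms contribute nothing. Hence
$$\sum_{j\in J}c_j\Big\{\tfrac12\beta_j^2+\beta_ja_{jl}a_{jl'}+H_2(z_{jl})H_2(z_{jl'})+O(\rho_j^5)\Big\}=O(D).$$
It follows that
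$$\sum_{j\in J}p_j\beta_j^2\lesssim D+\sum_{j\in J}p_j\big(|z_{jl}|^4+|z_{jl'}|^4\big).\tag{8}$$

If $r_0=1$, then $J$ is a singleton. The constant Laurent coefficient gives $\beta_j+a_{jl}a_{jl'}+O(\rho_j^3)=O(D)$. With (7), this yields $|\beta_j|\lesssim D$.

**Step 5: returning to the parameters.** By the definition of $c_j$,
$$p_j\prod_l\bar\lambda_{jl}=c_j\{1+O(\|\eta_j-\bar\eta_j\|)\}.$$
Together with (3), this shows that the errors in the masses assigned to the true atoms are of order at most
$$D+\sum_jp_j\|\eta_j-\bar\eta_j\| .$$
The same bound then holds for $W_1(G,G_0)$.

If $M\ge2$, then (3), (6), (8) and Jensen's inequality give
$$\sum_jp_j\|\lambda_j-\bar\lambda_j\|\lesssim D^{1/2},\qquad\sum_jp_j\|a_j\|\lesssim D^{1/(2M)},\qquad\sum_jp_j\|B_j\|\lesssim D^{1/M}.$$
If $k=k_0$, each sum in (3) has one term, so $\|\lambda_j-\bar\lambda_j\|\lesssim D$. If $M=1$, then (7) and Step 4 give $\|a_j\|+\|B_j\|\lesssim D^{1/r_0}$. In view of (4), this proves (a) and the inequalities in (c).

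**Step 6: sharpness for $M\ge2$.** Choose a line of size $m$, in direction $l$. Split one of its atoms into $k-k_0+1$ copies of equal mass. The line now has $M$ components, with weights $\bar p_j$ and $l$th decay rates $\mu_j$. Put $c_j=\bar p_j\mu_j$.

Given $z_j=(a_j,b_j)\in\mathbb R^2$, multiply the $j$th of these terms of $\mathcal M_{G_0}$ by
$$\exp\{\epsilon a_j(t_l-\mu_j)+\epsilon^2b_j(t_l-\mu_j)^2\}.$$
The result is again a weighted kernel of the family. Its weight is $\bar p_j\exp(-\epsilon a_j\mu_j+\epsilon^2b_j\mu_j^2)$. Its $l$th location has moved by $\epsilon a_j-2\epsilon^2b_j\mu_j$, and its $l$th variance by $2\epsilon^2b_j$. The total change in the transform has the form in Lemma 5.2, with $T=\{l\}$, $s=t_l$ and
$$K(s)=\sum_{j=1}^Mc_j\,\frac{e_{z_j}(\epsilon(s-\mu_j))-1}{\mu_j-s}.$$

As $\epsilon\to0$, the map $z\mapsto(-\epsilon^{-\alpha}K_{\alpha-1})_{\alpha=1}^{2M}$ converges locally uniformly to $\Phi_c$. By Proposition 3.1 and the stability of degree, for all small $\epsilon$ it takes the value $(0,\dots,0,-1)$ at some point $z^\epsilon$ of a fixed ball. Let $G_\epsilon$ be the resulting measure. It has total mass one because $K(0)=0$.

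Every limit point of $z^\epsilon$ solves $\Phi_c(z)=(0,\dots,0,-1)$. Suppose that all $a_j$ vanished at such a point. The fourth equation would then force all $b_j$ to vanish if $M\ge3$, and would read $\frac12\sum_jc_jb_j^2=-1$ if $M=2$. Both are impossible. So some $a_j$ is nonzero, and the second equation shows that some $b_j$ is nonzero. Thus $\max_j|a_j^\epsilon|\asymp\max_j|b_j^\epsilon|\asymp1$. This gives $W_1(G_\epsilon,G_0)\asymp\epsilon$ and the exact orders in (c).

For $|s|\ge1/\epsilon$, the formula for $K$ gives $|K(s)|\le C\epsilon\,e^{C\epsilon^2|s|^2}$. Since $K$ vanishes to order $2M-1$ at zero, the Schwarz lemma yields
$$|K(s)|\le C\epsilon^{2M}|s|^{2M-1}e^{C\epsilon^2|s|^2}\qquad(s\in\mathbb C).$$
Lemma 5.2 now gives $h\lesssim\epsilon^{2M}$.

**Step 7: sharpness for $M=1$.** If $r_0=2$, take two atoms $j=1,2$ in a plane with directions $l,l'$. Put $w_j=(t_l-\lambda^0_{jl})(t_{l'}-\lambda^0_{jl'})$, and multiply their terms of $\mathcal M_{G_0}$ by $e^{\beta_jw_j}$. Lemma 5.2 applies with $T=\{l,l'\}$ and
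$$K(t)=\sum_{j=1}^2p_j^0\lambda^0_{jl}\lambda^0_{jl'}\,\frac{e^{\beta_jw_j}-1}{w_j}.$$
Take $\beta_1=\epsilon$, and solve $K(0)=0$ for $\beta_2=O(\epsilon)$. The terms linear in the $\beta_j$ do not depend on $t$. Hence
$$|K(t)|=|K(t)-K(0)|\lesssim\epsilon^2(1+\|t\|^2)e^{C\epsilon\|t\|^2}.$$
So $h\lesssim\epsilon^2$, while $W_1\asymp\epsilon$.

If $r_0=1$, shift one location by $\epsilon$ and use Lemma 5.2 with $T=\emptyset$. ∎

### 5.3 Uniform bounds

The next lemma counts zeros under the heat flow, a method brought to Gaussian mixtures by Kalai et al. (2010). The argument after it follows the idea of clustering at successive scales from Heinrich and Kahn (2018).

**Lemma 5.3.** *Let $z_j\in\mathbb R^2$ be distinct, let $P_j$ be real polynomials with $\deg P_j<2n_j$, and put $S=\sum_jn_j$. If $\sum_jP_je_{z_j}=O(t^{2S})$ at zero, then every $P_j$ vanishes.*

*Proof.* The coefficient of $t^\alpha$ in $t^ie_z$ is $\partial_a^iH_\alpha(z)$. If the claim fails, a square matrix of such coefficients is singular. Its transpose gives a nonzero real combination $u=\sum_{\alpha<2S}u_\alpha H_\alpha$ with $\partial_a^iu(z_j)=0$ for all $i<2n_j$. The polynomial $u(\cdot,b)$ has degree less than $2S$, and its leading term does not depend on $b$.

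Suppose that $u(\cdot,b_0)$ has a real zero $a_0$ of multiplicity $\mu$. Since $e_{z+z'}=e_ze_{z'}$,
$$u(a_0+a,b_0+b)=\sum_{\alpha\ge\mu}v_\alpha H_\alpha(a,b),\qquad v_\mu\ne0 .$$
After division by $|b|^{1/2}$, the $\mu$ zeros near $a=0$ converge to those of $H_\mu(\cdot,\pm1)$ as $b\to0^\pm$. So all $\mu$ are real and simple for small $b<0$, and exactly $\mu\bmod2$ are real for small $b>0$.

Multiple real zeros therefore occur only at isolated values of $b$. As $b$ increases, each one lowers the number of real zeros by $2\lfloor\mu/2\rfloor$, and that number changes in no other way. The points $z_j$ cause a total drop of at least $2S$. This exceeds the degree, a contradiction. ∎

Fix $\ell\ge1$. For $F=\sum_{j=1}^NP_je_{z_j}$, with real $P_j$ of degree less than $2\ell$, define
$$\|F\|_\epsilon=\max_{|t|\le1/\epsilon}|F(t)|,\qquad[F]_\epsilon=\max_{\beta<2\ell N}\epsilon^{-\beta}|F_\beta|\le\|F\|_\epsilon .$$
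The nodes $z_j$ need not be distinct. Write $F^I$ for the partial sum over $j\in I$.

**Lemma 5.4.** *Suppose that all $|z_j|\le R\epsilon$. With a constant $C=C(\ell,N,R)$:*

*(i) $\|F\|_\epsilon\le C[F]_\epsilon$;*

*(ii) $\|F^I\|_\epsilon\le C[F]_\epsilon$ for every nonempty proper subset $I$ whose nodes are at distance at least $\epsilon/R$ from the other nodes.*

*Proof.* By scaling, take $\epsilon=1$. We use induction on $N$.

First consider a sequence of sums whose nodes converge to limits that are not all equal. Group the indices into clusters $J$ according to their limits $\bar z_J$, and put $E^J=e_{-\bar z_J}F^J$. The nodes of $E^J$ have size at most $\delta$, where $\delta\to0$. Part (i) for $|J|<N$ terms, applied at scale $\delta$, gives
$$|E^J_\alpha|\le C\delta^{\alpha-2\ell|J|+1}[E^J]_1\qquad(\alpha\ge2\ell|J|).$$
Put $A=\max_J[E^J]_1$, and discard the trivial case $A=0$. Along a subsequence, the $E^J/A$ converge locally uniformly to polynomials of degrees less than $2\ell|J|$, not all zero. Lemma 5.3 gives $[F]_1\gtrsim A$. Hence $\sum_J\|F^J\|_1\lesssim[F]_1$. By compactness, this proves (ii), and it proves (i) when $\max_j|z_j-z_1|\ge1$.

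In the remaining case, multiply by $e_{-z_1}$. This changes both sides of (i) by bounded factors, so we may assume that $z_1=0$ and $\delta=\max_j|z_j|<1$. If $\delta=0$, as happens when $N=1$, then $F$ is a polynomial of degree less than $2\ell$ and (i) is clear. Otherwise, apply the case already proved to $F(2t/\delta)$. It gives $|F_\alpha|\le C(\delta/2)^{\alpha-2\ell N+1}[F]_1$ for $\alpha\ge2\ell N$. Summing over $\alpha$ proves (i). ∎

**PROOF OF THEOREM 3.3.**

**Step 1: Lipschitz test functions.** Let $|\varphi|\le1$ and $|\varphi(z)-\varphi(z')|\le|z-z'|$. Suppose that $|z_j|\le R\epsilon$ and that the coefficients of the $P_j$ are bounded by $R$. We claim that for $0<\rho\le\min(1,\epsilon)$,
$$\Big\|\sum_j\varphi(z_j)P_j\Big\|_1\le C\big\{\rho+(\epsilon/\rho)^{2\ell N-1}\|F\|_\epsilon\big\}.\tag{9}$$

Translate the nodes and $\varphi$ so that $z_1=0$. This changes $\|F\|_\epsilon$ by a bounded factor. Put $\delta=\max_j|z_j|$ and $\epsilon'=\max(\delta,\rho)$, so that $\epsilon'\lesssim\epsilon$. By Lemma 5.4(i),
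$$\|F\|_{\epsilon'}\lesssim[F]_{\epsilon'}\lesssim(\epsilon/\epsilon')^{2\ell N-1}\|F\|_\epsilon .\tag{10}$$

If $\delta\le\rho$, then $\sum_j\varphi(z_j)P_j=\varphi(0)F+O(\rho)$ on the unit disc, and (10) gives (9). This covers $N=1$.

If $\delta>\rho$, the numbers $|z_j|$ leave a gap of length at least $\delta/N$ in $[0,\delta]$. Split $F$ at that gap. By Lemma 5.4(ii), both parts satisfy $\|F^I\|_\delta\lesssim\|F\|_\delta$. Apply (9) to each part at scale $\delta$, by induction on $N$, and then use (10). This proves the claim.

**Step 2: proof of (a).** Take $\ell=\lceil L/2\rceil$, $N=2k$ and
$$F(t)=\{\mathcal M_G(t)-\mathcal M_{G'}(t)\}\prod_{\lambda\in\Lambda}(\lambda-t).$$
The nodes are $z_j=(\theta_j,\Sigma_j/2)$. The polynomials are $P_j=\pm p_j\Pi_{\lambda_j}$, where $\Pi_\lambda(t)=\lambda\prod_{\lambda'\ne\lambda}(\lambda'-t)$. The $\Pi_\lambda$ are linearly independent and have degree $L-1<2\ell$.

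By Lemma 5.4(i), the functions $F/[F]_1$ with $F\neq0$ form a normal family on the unit disc, and none of their limits is zero. Hence
$$\|F\|_1\lesssim[F]_1\lesssim\|F(i\,\cdot)\|_{L^2[-1/2,1/2]}\lesssim D(G,G').$$

The coefficient of $\Pi_\lambda$ in $\sum_j\varphi(z_j)P_j$ is the integral of $\varphi$ against the part of $G-G'$ with decay rate $\lambda$. On bounded sets, Euclidean Lipschitz functions are Lipschitz for $|\cdot|$. So Kantorovich duality and (9), with $\epsilon=1$, give
$$W_1(G,G')\lesssim\rho+\rho^{-(4k\ell-1)}D(G,G')\qquad(0<\rho\le1).$$
Optimizing over $\rho$ proves (a).

**Step 3: a continuous scale mixture.** Choose $\lambda_1<\lambda_2<\lambda_3$ in $\Lambda$. Put $u=t-(\lambda_1+\lambda_3)/2$ and $\mu=(\lambda_3-\lambda_1)/2$, so that $(\lambda_1-t)(\lambda_3-t)=u^2-\mu^2$. For small $\epsilon,\delta>0$, define
$$E(u)=e^{\epsilon^2(u^2-\mu^2)}+e^{-\epsilon^2(u^2-\mu^2)}-\frac{e^{\delta\epsilon u}+e^{-\delta\epsilon u}}{\cosh(\delta\epsilon\mu)} .$$
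This function is even and vanishes at $\pm\mu$. Thus $E(u)/(u^2-\mu^2)=\epsilon^2S(\epsilon^2u^2)$, where
$$S(\sigma)=\frac{2\cosh(\sigma-\epsilon^2\mu^2)-2\cosh(\delta\sqrt\sigma)/\cosh(\delta\epsilon\mu)}{\sigma-\epsilon^2\mu^2}$$
is entire. As $(\epsilon,\delta)\to0$, it converges locally uniformly to
$$\frac{2\cosh\sigma-2}{\sigma}=\int_{-1}^1\operatorname{sgn}(b)\,e^{b\sigma}\,db .$$

**Step 4: quadrature.** As in Wu and Yang (2020), we match moments by Gaussian quadrature. Put $q=k-6$, and let $(y_i,v_i)_{i\le q}$ be the nodes and weights of the Gauss–Legendre rule on $[0,1]$. The $2q$ nodes $\pm\sqrt{y_i}$, with weights $\pm v_i/(2\sqrt{y_i})$, reproduce the moments of $\operatorname{sgn}(b)\,db$ of orders $0,\dots,4q-1$.

The Jacobian of these $4q$ moments with respect to the nodes and weights is a confluent Vandermonde matrix, up to nonzero column factors. It is therefore invertible. Fix a small $\delta>0$. By the inverse function theorem, for all small $\epsilon$ there are bounded nodes $b_i$ and bounded weights $w_i$, with $q$ weights of each sign, such that $S(\sigma)-\sum_{i=1}^{2q}w_ie^{b_i\sigma}$ vanishes to order $4q$ at zero. Put
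$$K(t)=\frac{E(u)}{u^2-\mu^2}-\epsilon^2\sum_{i=1}^{2q}w_ie^{b_i\epsilon^2u^2}.$$
The Schwarz lemma gives
$$|K(t)|\le C\epsilon^{8q+2}|u|^{8q}e^{C\epsilon^2|u|^2}.\tag{11}$$

**Step 5: proof of (b).** Take $(\theta,\Sigma)$ interior to $\Xi'$, and consider
$$e^{\theta t+\Sigma t^2/2}\,\frac{K(t)}{\lambda_2-t}.$$
The partial fractions of $\prod_{i=1}^3(\lambda_i-t)^{-1}$ have signs $+,-,+$, and $E$ has two terms of each sign. So the displayed function is the transform of a signed mixing measure on $\Xi$ with $6+q=k$ terms of each sign. The twelve terms that come from $E$ have weights of order one.

Let $G$ collect the positive terms and $G'$ the negative ones. By (11), their total masses differ by $K(0)/\lambda_2=O(\epsilon^{8q+2})$. Remove this difference by adjusting an atom of $G'$ that has decay rate $\lambda_2$ and weight of order one. Then normalize both measures. Lemma 5.2, applied at that atom with $T=\emptyset$, and (11) give
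$$h(p_G,p_{G'})\lesssim\epsilon^{8q+2}=\epsilon^{8k-46}.$$

Finally, the atoms of $G'$ with decay rate $\lambda_1$ have locations $\theta\pm\delta\epsilon$ and mass of order one. The atoms of $G$ with that decay rate have locations $\theta+O(\epsilon^2)$. Hence $W_1(G,G')\gtrsim\epsilon$. ∎

## Appendix: proofs of the remaining results

**PROOF OF PROPOSITION 3.1.** Theorem 2.1 and homogeneity show that $\Phi_c$ is proper. They also show that its degree does not change as $c$ varies over positive weights. We argue by induction on $M$. For $M=1$, the map is a multiple of the homeomorphism $(a,b)\mapsto(a,a^2/2+b)$.

Consider first the planar map $(H_{2M-1},H_{2M})$. Its second coordinate is positive when $b\ge0$ and $z\ne0$. On the boundary of a wide rectangle $[-A,A]\times[-1,1]$, that coordinate vanishes only at $2M$ simple zeros on the side $b=-1$. Since $H_{2M-1}=\partial_aH_{2M}$, the image curve avoids the origin and crosses the horizontal axis in the same rotational sense each time. By homogeneity, the planar map vanishes only at zero, and its degree is nonzero.

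Now let $c=(c',R^{-2M+3/2})$, and replace $z_M=(a,b)$ by $(Ra,R^2b)$. Divide the last two coordinates of $\Phi_c$ by $R^{1/2}$ and $R^{3/2}$. These operations preserve the degree. As $R\to\infty$, the resulting map converges uniformly on the unit sphere to
$$\big(\Phi_{c'}(z_1,\dots,z_{M-1}),\ H_{2M-1}(z_M),\ H_{2M}(z_M)\big).$$
This product map has no zero on the sphere. Its degree is the product of two nonzero degrees. ∎

**PROOF OF PROPOSITION 3.2.**

**Step 1.** Let $z_1,\dots,z_q$ be nonzero points with positive weights, and let $e\ge0$ be an integer. We claim that $\sum_jc_jH_\alpha(z_j)$ cannot vanish for all $2e<\alpha\le2e+2q$. Suppose that it does. By Proposition 3.1 we can add $e$ points of unit weight that cancel the sums of orders $1,\dots,2e$. We need these points to have a negligible effect on the higher orders, so we give them a large weight instead.

For $w>1$, choose $y_1,\dots,y_e$ with
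$$w\sum_iH_\alpha(y_i)=-\sum_jc_jH_\alpha(z_j)\qquad(1\le\alpha\le2e).$$
By Theorem 2.1 and properness, $y_i\to0$ as $w\to\infty$, so the added points act as one multiple node at the origin. Lemma 5.3 treats such a node directly, as follows. Under our supposition there is a real polynomial $P$ of degree at most $2e$ with
$$tP(t)+\sum_jc_j\,t\,e_{z_j}(t)=O(t^{2e+2q+2}).$$
Merge equal points, which keeps the weights positive. Apply Lemma 5.3 with $n_0=e+1$ at the node $0$ and $n_j=1$ at each of the other nodes. It forces the merged weights to vanish, a contradiction. This proves the claim.

**Step 2.** Suppose that the proposition fails. After discarding points equal to zero, there is a sequence of nonempty configurations with
$$\sum_jc_jH_\alpha(z_j)=o\Big(\sum_jc_j|z_j|^\alpha\Big)\qquad(\alpha=1,\dots,2M).$$
Pass to a subsequence along which the number of points is constant and all the ratios $|z_i|/|z_j|$ and $c_i|z_i|^\alpha/(c_j|z_j|^\alpha)$ converge in $[0,\infty]$. The relation $|z_i|\asymp|z_j|$ divides the indices into $\Gamma$ classes, which are ordered by scale.

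Let $A_\alpha$ be the nonempty set of indices for which $c_j|z_j|^\alpha$ has maximal order. If $\alpha<\beta$, $i\in A_\alpha$ and $j\in A_\beta$, then $|z_i|\lesssim|z_j|$. Thus the classes met by $A_\alpha$ move monotonically with $\alpha$.

Call the pair $\{2e-1,2e\}$ *pure* if $A_{2e-1}\cup A_{2e}$ lies in one class. By monotonicity, at most $\Gamma-1$ of the $M$ pairs are not pure, and the pure pairs belonging to a given class are consecutive. On those pairs $A_\alpha$ is a fixed set $A$, namely the indices in the class whose weights have maximal order.

Normalize the weights and rescale the points by one member of $A$. A subsequential limit consists of $|A|$ nonzero points with positive weights whose sums vanish on all these pairs. By Step 1, there are at most $|A|-1$ such pairs. Summing over the classes gives
$$M\le(M-\Gamma)+(\Gamma-1),$$
which is impossible. ∎

**PROOF OF THEOREM 3.2.** Write $\sigma=\Sigma^{1/2}$. The standard Student characteristic function is $\chi(\xi)=C|\xi|^{\nu/2}K_{\nu/2}(\sqrt\nu|\xi|)$, where $K_{\nu/2}$ is the modified Bessel function. As $\xi\to\pm\infty$,
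$$\chi(\xi)\sim C'|\xi|^{(\nu-1)/2}e^{-\sqrt\nu|\xi|},\qquad \chi'(\xi)/\chi(\xi)\to\mp\sqrt\nu .$$

**Step 1.** For distinct pairs $(\theta_g,\sigma_g)$, the functions $e^{i\theta_g\xi}\chi(\sigma_g\xi)$ and $e^{i\theta_g\xi}\chi'(\sigma_g\xi)$ on $\mathbb R\setminus\{0\}$ are linearly independent over the rational functions. To see this, take a nontrivial relation with polynomial coefficients $A_g$ and $B_g$. Let $\sigma$ be the least scale that occurs in it, and let $e$ be the largest degree at that scale. Dividing by $\xi^e\chi(\sigma\xi)$ gives
$$\sum_{g:\,\sigma_g=\sigma}e^{i\theta_g\xi}\big(A_{g,e}\mp\sqrt\nu\,B_{g,e}\big)\to0\qquad(\xi\to\pm\infty).$$
The frequencies $\theta_g$ in this sum are distinct, so every coefficient vanishes for both signs. This contradicts the choice of $e$.

**Step 2.** Drop the constraint on total mass. Use local coordinates $(c_j,a_j,\sigma_j,\lambda_j)$, where $a_j=\theta_j-\theta_j^0$ and $c_j=p_j\lambda_je^{a_j\lambda_j}$. Let $\omega$ be their displacement from the true values, and put $\Psi(\omega)=p_G-p_{G_0}$. This is a $C^2$ map into $L^1(\mathbb R)$. With $t=i\xi$, component $j$ has transform
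$$e^{\theta_j^0t}\,\chi(\sigma_j\xi)\,\frac{c_je^{a_j(t-\lambda_j)}}{\lambda_j-t}.$$

By Step 1, the equation $\Psi'(0)v=0$ splits over the sets of cousins, and over $\chi$ and $\chi'$. Cousins have distinct decay rates. So the coefficient of $\chi'$ gives $\dot\sigma_j=0$. The double and simple poles in the coefficient of $\chi$ give $\dot\lambda_j=0$ and $\dot c_j=0$. What remains is the condition $\sum_jc_j\dot a_j=0$ on each set of cousins. If there are no cousins, $\Psi'(0)$ is injective, and $V\gtrsim\|\omega\|\gtrsim W_1$.

**Step 3.** Let $v\ne0$ lie in the kernel. In $\Psi''(0)(v,v)$, the coefficient of $\chi$ for a set of cousins is $-\sum_jc_j\dot a_j^2(t-\lambda_j)$. For at least one set this is unbounded at infinity. For every element of the range of $\Psi'(0)$, the corresponding coefficient is bounded at infinity. So by Step 1, $\Psi''(0)(v,v)$ is not in that range.

Suppose that $\|\Psi(\omega)\|=o(\|\omega\|^2)$ along a sequence $\omega\to0$. A limit $v$ of $\omega/\|\omega\|$ lies in the kernel. Taylor's formula, taken modulo the finite-dimensional range of $\Psi'(0)$, then places $\Psi''(0)(v,v)$ in that range. This is a contradiction, so $V\gtrsim\|\omega\|^2\gtrsim W_1^2$.

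Finally, if there are cousins, the kernel contains some $v\ne0$, and $\|\Psi(\epsilon v)\|=O(\epsilon^2)$. The corresponding measure has total mass $1+O(\epsilon^2)$. After normalization, it satisfies $W_1\asymp\epsilon$ and $V=O(\epsilon^2)$. ∎
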